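\documentclass[11pt,a4paper]{article}
\usepackage{geometry}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\newtheorem{problem}{Problem}

\newcommand{\cR}{\mathcal{R}}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\im}{im}

\begin{document}

\title{Short Proofs for Structural Controllability and Weight Adjustment of Multi-Agent Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Consider single-integrator agents running a consensus protocol on a fixed directed graph with positive weights. Zhao, Guan and Wang showed that such a system with one leader is structurally controllable if and only if the graph has a spanning tree rooted at the leader. We give a short proof, valid for any number of leaders, that uses no eigenvalues and no separate treatment of trees. When the weights are suitable powers of a small number, the controllable subspace contains vectors close to a triangular basis. The same authors also state that, given such a spanning tree, the fewest edges to be reweighted for controllability equals the rank deficiency $r$ of the controllability matrix. This statement is false, even for one of their own examples. We prove instead that $r$ edges suffice whenever every agent is reachable from a leader, that every number from $1$ to $r$ occurs as the minimum, and that the minimum is $r$ for a directed tree whose root is the only leader.\\
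\textbf{keywords:} Multi-agent systems; Structural controllability; Spanning tree; Weight adjustment
\end{abstract}

\section{Introduction}

In a consensus network each agent moves towards its neighbors, and a few agents, the leaders, also receive external inputs. Whether these inputs can steer the whole network has been studied since the work of Tanner \cite{Tanner}. The answer depends on the graph, on the leaders and on the edge weights. Structural controllability, introduced by Lin \cite{Lin}, asks whether some choice of weights works. Lin's theorem does not apply directly here, because the diagonal of a Laplacian matrix is determined by its other entries. Goldin and Raisch \cite{Goldin} studied the question for consensus networks under the name of weight controllability.

Zhao, Guan and Wang \cite{ZGW} give algebraic tests for leader sets on directed graphs, and then state two theorems on weights.
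\begin{itemize}
\item[(A)] A system with one leader is structurally controllable if and only if its graph has a spanning tree rooted at the leader. For several leaders a spanning forest takes the place of the tree \cite[Theorem 3 and Corollary 3]{ZGW}.
\item[(B)] If the only leader is the root of a spanning tree and the controllability matrix has rank deficiency $r$, then reweighting $r$ edges can make the system controllable, and reweighting fewer cannot \cite[Theorem 4]{ZGW}.
\end{itemize}
Their proof of (A) combines a Jordan form criterion, a four-part computation of the eigenvectors of a weighted tree, a perturbation of these eigenvectors, and an induction on the number of trees.

Several other routes to (A) and its undirected version are known. Kazemi, Zamani and Chen \cite{KZC} treat undirected graphs through a general criterion for linearly parameterized systems. Zhang, Xia and Zhai \cite{ZXZ} allow more general agent dynamics. Qu et al.\ \cite{Qu} argue from Lin's theorem and the Popov--Belevitch--Hautus (PBH) test. The undirected case also follows from the genericity results of Poignard, Pereira and Pade \cite{PPP}. Pineda Montoya et al.\ \cite{Pineda} recently strengthened those results by attaching leaves one at a time with small weights and following the eigenvectors. The shortest earlier argument known to us is that of Cowan et al.\ \cite{Cowan}, which was written for a model with a free diagonal but adapts to Laplacians. It deletes the edges outside a spanning tree, computes the transfer functions of the tree, proves them independent by comparing poles, and restores the deleted edges by genericity.

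This paper makes three contributions. (i) We prove (A) at full strength, for any number of leaders, by writing down positive weights on the whole graph and letting one parameter tend to zero (Theorem \ref{structural}). There is no induction, no tree to be solved first, and no eigenvalue, eigenvector or pole. Weights of very different sizes already appear in \cite{ZGW,Pineda}. The simplification comes from testing them with inputs at intermediate rates, for which the limiting equations are trivial. (ii) Statement (B) cannot be proved at full strength, because its second half is false. For $r\ge1$ the true minimum can be any number from $1$ to $r$ (Theorem \ref{sharp}), although (B) does hold when the graph is itself a tree (Proposition \ref{tree}). (iii) The faulty step in \cite{ZGW} is also used for the first half of (B). We prove that half by a trace argument, for any leader set from which all agents are reachable (Theorem \ref{upper}).

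Section 2 fixes the model. Section 3 briefly recalls the algebraic tests, which are not needed afterwards. Section 4 proves (A) and corrects (B). Section 5 works out two small examples, and Section 6 concludes.

\textbf{Notations:} $e_1,\dots,e_n$ is the standard basis of $\mathbb{R}^n$ and $\mathbf{1}$ is a vector of ones. For a matrix $M$, $\im M$ is its column space and, if $M$ is square, $\Lambda(M)$ is its set of complex eigenvalues.

\section{Preliminaries and problem formulation}

\subsection{Graph theory}

Let $\mathbb{G}=(\mathbb{V},\mathbb{E})$ be a directed graph on $\mathbb{V}=\{1,\dots,n\}$ without self-loops. The edge $(j,i)$ points from $j$ to $i$, and $N_i=\{j:(j,i)\in\mathbb{E}\}$ is the set of neighbors of $i$. A directed tree is a tree with all edges pointing away from its root. A spanning forest is a family of disjoint directed trees in $\mathbb{G}$ that covers $\mathbb{V}$. A spanning forest with a prescribed set of roots exists exactly when every node is reachable from that set.

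For $w=(w_{ji})\in\mathbb{R}^{\mathbb{E}}$, the Laplacian matrix $L=L(w)$ is given by
\[
(Lx)_i=\sum_{j\in N_i}w_{ji}(x_i-x_j).
\]
We call $w$ a choice of \emph{weights} if all its entries are positive.

\subsection{Problem formulation}

A set of $m\ge1$ nodes is chosen as leaders, and the other nodes are followers. Write $\delta(i)$ for the length of a shortest path from a leader to $i$. The system is
\begin{equation}\label{sys}
\dot x=-Lx+Bu,
\end{equation}
where the columns of $B\in\mathbb{R}^{n\times m}$ are the vectors $e_i$ of the leaders. Put
\[
C(w)=(B,LB,\dots,L^{n-1}B),\qquad \cR(w)=\im C(w).
\]
The controllable subspace $\cR=\cR(w)$ is the smallest $L$-invariant subspace containing $\im B$. By Kalman's criterion, (\ref{sys}) is controllable if and only if $\cR=\mathbb{R}^n$.

\begin{definition}
The rank deficiency of system (\ref{sys}) is $r=n-\dim\cR$. The system is structurally controllable if some choice of weights makes it controllable.
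\end{definition}

The following standard fact is used in Section 4.2. Let $M$ be a real matrix and $\mathcal{S}\supseteq\im B$ an $M$-invariant subspace. If $\lambda$ is an eigenvalue of the map induced by $M$ on $\mathbb{R}^n/\mathcal{S}$, then
\begin{equation}\label{left}
y^TM=\lambda y^T\quad\text{and}\quad y^TB=0\qquad\text{for some nonzero } y\in\mathbb{C}^n.
\end{equation}
Indeed, the dual of the induced map is the restriction of $M^T$ to $\mathcal{S}^{\perp}$.

\section{Leader selection problem}

The tests in \cite[Theorems 1 and 2]{ZGW} are forms of the PBH test, which says that (\ref{sys}) is controllable if and only if no complex left eigenvector $y$ of $L$ satisfies $y^TB=0$. We record them for completeness and claim nothing new. Let $P^{-1}LP=J$ be an upper triangular Jordan form. For $\lambda\in\Lambda(L)$, let $Y_\lambda$ consist of the rows of $P^{-1}$ indexed by the last rows of the Jordan blocks of $\lambda$.

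\begin{proposition}
System (\ref{sys}) is controllable if and only if $Y_\lambda B$ has full row rank for every $\lambda\in\Lambda(L)$.
\end{proposition}
Proof: Since $P^{-1}L=JP^{-1}$, the rows of $Y_\lambda$ form a basis of the left eigenspace of $\lambda$. The PBH test asks that no nonzero combination of them annihilate $B$. $\square$

For one leader, $Y_\lambda B$ is a single column, so each eigenvalue must have one Jordan block and the corresponding entry must be nonzero. This is \cite[Theorem 1]{ZGW}. Taking the fewest columns that pass the test gives \cite[Theorem 2]{ZGW}.

\section{Weight adjustment problem}

\subsection{Structural controllability}

The idea is to let every follower track one earlier node, each follower much more slowly than the one before. Suppose the leaders move at a rate between those of followers $k$ and $k+1$. Then the agents up to $k$ keep pace, while the others hardly move.

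\begin{theorem}\label{structural}
System (\ref{sys}) is structurally controllable if and only if every node is reachable from a leader. In particular, with one leader it is structurally controllable if and only if $\mathbb{G}$ has a spanning tree rooted at the leader.
\end{theorem}
Proof: (Necessity) The neighbors of an unreachable node are unreachable. So for any weights, the vectors that vanish at all unreachable nodes form an $L$-invariant subspace containing $\im B$. This subspace is proper if some node is unreachable.

(Sufficiency) Number the nodes in order of increasing $\delta$, so that the leaders are $1,\dots,m$ and each follower $i$ has a neighbor $p(i)<i$. For $\epsilon>0$, give each edge $(p(i),i)$ the weight $\epsilon^{2i}$ and every other edge the weight $\epsilon^{2n+2}$. Fix a follower $k$, put $s=\epsilon^{2k+1}$, and consider the equations
\begin{equation}\label{probe}
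x_i=1\quad(i\le m),\qquad sx_i+\sum_{j\in N_i}w_{ji}(x_i-x_j)=0\quad(i>m).
\end{equation}
Any solution lies in $\cR$. Indeed, $(sI+L)x\in\im B\subseteq\cR$, and the strictly diagonally dominant matrix $sI+L$ is invertible and so maps $\cR$ onto itself.

Divide the equation of follower $i$ by $\epsilon^{2i}$ if $i\le k$, and by $s$ if $i>k$. The coefficients remain polynomials in $\epsilon$, and at $\epsilon=0$ the equations read
\[
x_i=1\quad(i\le m),\qquad x_i=x_{p(i)}\quad(m<i\le k),\qquad x_i=0\quad(i>k).
\]
This system is triangular with unit diagonal, and its solution is $e_1+\dots+e_k$. Hence for small $\epsilon>0$, (\ref{probe}) has a solution $x^{(k)}\in\cR$, and $x^{(k)}\to e_1+\dots+e_k$ as $\epsilon\to0$. Therefore
\[
\det\big(e_1,\dots,e_m,x^{(m+1)},\dots,x^{(n)}\big)\to1,
\]
and $\cR=\mathbb{R}^n$ for all small $\epsilon>0$. $\square$

\begin{corollary}
The fewest leaders that make system (\ref{sys}) structurally controllable equals the fewest trees in a spanning forest of $\mathbb{G}$. The optimal leader sets are the root sets of such forests.
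\end{corollary}
Proof: By Theorem \ref{structural}, a leader set works exactly when it is the root set of a spanning forest. $\square$

\begin{remark}
The same proof covers undirected graphs with symmetric weights. The equation of follower $i$ then has an extra term $\epsilon^{2j}(x_i-x_j)$ for each $j$ with $p(j)=i$. Since $j>i$, this term vanishes at $\epsilon=0$ after the division.
\end{remark}

\subsection{Fewest edges to be reweighted}

\begin{problem}
Let the leaders and the weights be given, with every node reachable from a leader. Find the least number $\mu$ of edges whose weights must be replaced by other positive numbers to make system (\ref{sys}) controllable.
\end{problem}

Statement (B) says that $\mu=r$ when there is one leader. We first show that $\mu\le r$, by finding one edge that raises the rank. Call an edge $(j,i)$ \emph{active} if $x_i\ne x_j$ for some $x\in\cR$. We shall see that some active edge would move the sum of the uncontrollable eigenvalues if the rank stayed constant, whereas reweighting an active edge keeps these eigenvalues in a finite set.

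\begin{proposition}\label{step}
Suppose that every node is reachable from a leader and that the weights $w$ give rank deficiency $r\ge1$. Then there is an edge such that adding $t$ to its weight increases $\rank C$, for all but finitely many $t$.
\end{proposition}
Proof: Write $L=L(w)$ and $\cR=\cR(w)$. Let $w'$ agree with $w$ on the active edges and vanish on the others, and put $L'=L(w')$. Then $L'x=Lx$ for all $x\in\cR$. In particular, $L'$ induces a map on $\mathbb{R}^n/\cR$. Let $\gamma$ be its trace.

\emph{Part 1: $\gamma>0$.} By induction on $k$, the $i$-th entry of $(-L)^kB\mathbf{1}\in\cR$ is positive if $\delta(i)=k$ and zero if $\delta(i)>k$. So every edge $(j,i)$ with $\delta(j)<\delta(i)$ is active.

Let $\lambda$ be an eigenvalue of the induced map. By (\ref{left}), $L'$ has a left eigenvector for $\lambda$ that vanishes at the leaders. Thus $\lambda$ is an eigenvalue of the principal submatrix of $L'$ on the followers. Extend a right eigenvector of this submatrix by zeros to $x\in\mathbb{C}^n$. Among the nodes with largest $|x_i|$, choose $i$ with least $\delta(i)$. Then $i$ is a follower, so
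\[
(d-\lambda)x_i=\sum_{j\in N_i}w'_{ji}x_j,\qquad\text{where } d=\sum_{j\in N_i}w'_{ji}.
\]
Some neighbor $j$ has $\delta(j)<\delta(i)$, and for this neighbor $w'_{ji}>0$ and $|x_j|<|x_i|$. Hence $|d-\lambda|<d$, and so $\operatorname{Re}\lambda>0$. Summing over the $r$ eigenvalues gives $\gamma>0$.

\emph{Part 2: choice of the edge.} For $v\in\mathbb{R}^{\mathbb{E}}$, form an $n\times n$ matrix $T(v)$ from $n-r$ fixed columns of $C(v)$ followed by $r$ constant columns, chosen so that $T(w)$ is invertible. Let $g(v)$ be the trace of the lower right $r\times r$ block of $T(v)^{-1}L(v)T(v)$. This is a rational function of $v$, defined near $w$. Whenever $T(v)$ is invertible, we have $\rank C(v)\ge n-r$, and
\begin{equation}\label{trace}
\rank C(v)=n-r\quad\Longrightarrow\quad g(v)\text{ is the trace of }L(v)\text{ on }\mathbb{R}^n/\cR(v).
\end{equation}
The matrix $L(w+\tau w')=L+\tau L'$ acts on $\cR$ as $(1+\tau)L$. So for small $\tau$ we have $\cR(w+\tau w')=\cR$, and (\ref{trace}) gives
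\[
g(w+\tau w')=g(w)+\tau\gamma .
\]
Since $\gamma\ne0$, the chain rule yields an active edge $(j,i)$ with $\partial g/\partial v_{ji}\ne0$ at $w$. Let $w_t$ be $w$ with $t$ added on this edge. Then $g(w_t)$ is a nonconstant rational function of $t$.

\emph{Part 3: this edge works.} Put $c=e_i-e_j$, so that $L(w_t)=L+te_ic^T$. Because the edge is active, the rational row vector
\[
H(s)=c^T(sI-L)^{-1}B=\sum_{k\ge0}c^TL^kB\,s^{-k-1}\qquad(|s|\text{ large})
\]
is not identically zero. Let $Z$ be the finite set consisting of $\Lambda(L)$ and the zeros of $H$.

Every eigenvalue $\lambda$ of $L(w_t)$ on $\mathbb{R}^n/\cR(w_t)$ lies in $Z$. To see this, suppose $\lambda\notin\Lambda(L)$ and take $y$ from (\ref{left}) with $M=L(w_t)$. Then $y^T=ty_i\,c^T(\lambda I-L)^{-1}$. So $ty_i\ne0$, and $y^TB=0$ gives $H(\lambda)=0$.

Now $T(w_t)$ is invertible for all but finitely many $t$. If it is invertible and the rank has not increased, then by (\ref{trace}) $g(w_t)$ is a sum of $r$ elements of $Z$, with repetitions allowed. There are finitely many such sums, and a nonconstant rational function takes each value finitely often. $\square$

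\begin{remark}
The fact about distances in Part 1 underlies the known distance bounds on $\dim\cR$; see \cite{YAE}. The rest of Part 1 is the usual Gershgorin argument, and the formula for $y$ in Part 3 is the standard computation for a rank-one feedback.
\end{remark}

\begin{theorem}\label{upper}
Suppose that every node is reachable from a leader and that the rank deficiency is $r$. Then system (\ref{sys}) can be made controllable by arbitrarily small changes to the weights of exactly $r$ edges. In particular, $\mu\le r$.
\end{theorem}
Proof: Apply Proposition \ref{step} repeatedly with small $t>0$. The rank reaches $n$ after at most $r$ steps. If fewer than $r$ distinct edges were used, perturb further edges slightly. There are enough of them, since $r\le n-m\le|\mathbb{E}|$, and small perturbations preserve full rank. $\square$

This proves the first half of (B). The next theorem shows that the second half fails, and that for $r\ge1$ the bounds $1\le\mu\le r$ are all that can be said in terms of $r$ alone.

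\begin{theorem}\label{sharp}
For all integers $1\le k\le r$, there is a system with rank deficiency $r$ and $\mu=k$ whose only leader is the root of a spanning tree.
\end{theorem}
Proof: Put $q=r-k+3$, and let node $1$ be the leader. Take the \emph{fan} with edges $(1,i)$ for $2\le i\le q$ and $(i-1,i)$ for $3\le i\le q$, all of weight $1$. Add $k$ leaves, each entered from node $1$ by an edge of weight $3$. Thus $n=r+3$. With $f=e_2+\dots+e_q$ and $h=e_{q+1}+\dots+e_n$, we have
\[
Le_1=-f-3h,\qquad Lf=f,\qquad Lh=3h.
\]
So $\cR$ is spanned by $e_1,f,h$, and the rank deficiency is $r$.

If no edge of the fan is changed, the subspace $\{x:x_2=x_3\}$ is invariant and contains $e_1$. If the edges to two leaves $a,b$ are unchanged, the same holds for $\{x:x_a=x_b\}$. Hence $\mu\ge1+(k-1)=k$.

Now raise the weight of $(1,2)$ to $2$. For the new Laplacian, $Le_1=-(f+e_2)-3h$, and $S=2I-L$ acts by
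\[
e_2\mapsto e_3\mapsto\dots\mapsto e_q\mapsto0,\qquad h\mapsto-h.
\]
Applying $S^{q-1}$ to $Le_1$ shows that the new controllable subspace contains $h$, and therefore $f+e_2$. The vectors $S^l(f+e_2)$ with $0\le l\le q-2$ form a triangular basis of the span of $e_2,\dots,e_q$. So the rank is now at least $q+1$, and the deficiency is at most $k-1$. Theorem \ref{upper} gives $\mu\le1+(k-1)=k$. $\square$

The low rank of the fan is an instance of a known effect of joining the leader to all followers with equal weights; see \cite[Proposition 1]{Qu}. On trees, by contrast, (B) is true as stated. The proof uses transfer functions along paths, as in \cite{Cowan}.

\begin{proposition}\label{tree}
If $\mathbb{G}$ is a directed tree and its root is the only leader, then $\mu=r$.
\end{proposition}
Proof: Let the root be $1$ and put $z(s)=(sI+L)^{-1}e_1$. Then $z_1=1/s$, and $z_i=z_j\,w_{ji}/(s+w_{ji})$ for each edge $(j,i)$. For a polynomial $\phi$, the vector $\phi(s)z(s)$ differs by a polynomial vector from $(sI+L)^{-1}\phi(-L)e_1$, which vanishes at infinity. So $\phi z$ is polynomial exactly when $\phi(-L)e_1=0$. The least degree of such a nonzero $\phi$ is $\rank C$. Taking the least common denominator of the $z_i$, we get
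\[
\rank C=1+\sum_{\lambda>0}\nu_\lambda,
\]
where $\nu_\lambda$ is the largest number of edges of weight $\lambda$ on a path from the root. Changing one weight to $\lambda$ increases $\nu_\lambda$ by at most one and increases no other term. Hence $\mu\ge r$, and Theorem \ref{upper} gives equality. $\square$

\section{Examples}

Both examples are exact and can be checked by hand.

\begin{example}
Take the graph of \cite[Example 1]{ZGW}, which has four nodes and an edge $(j,i)$ of weight $1$ whenever $j<i$. Let node $1$ be the leader. Then $Le_1=L^2e_1=(0,-1,-1,-1)^T$, so $r=2$. Raising the single weight $w_{13}$ to $2$ gives
\[
\tilde L=\begin{pmatrix}0&0&0&0\\-1&1&0&0\\-2&-1&3&0\\-1&-1&-1&3\end{pmatrix},\qquad
\tilde C=\begin{pmatrix}1&0&0&0\\0&-1&-1&-1\\0&-2&-5&-14\\0&-1&0&6\end{pmatrix},\qquad
\det\tilde C=9 .
\]
Thus $\mu=1<r$, contrary to (B). The proof in \cite{ZGW} assumes that changing one row of $L$ changes only the same row of $C$. Here a change in row $3$ of $L$ changes rows $3$ and $4$ of $C$.
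\end{example}

\begin{example}
Take three nodes with leader $1$ and weights $w_{12}=a$, $w_{13}=b$, $w_{23}=c$. Then $\det C=a(b-a)(b+c)$. At $a=b=1$ we have $r=1$ and $\cR=\{x:x_2=x_3\}$. Reweighting either of the active edges $(1,2)$ and $(1,3)$ gives controllability. Reweighting the inactive edge $(2,3)$ moves the uncontrollable eigenvalue $1+c$ but never raises the rank. This is why the proof of Proposition \ref{step} differentiates in the direction $w'$ and not in the direction $w$.
\end{example}

\section{Conclusion}

For consensus networks on directed graphs with positive weights, the spanning tree criterion of \cite{ZGW} and its version for several leaders follow from one explicit choice of weights and one limit. The formula of \cite{ZGW} for the fewest reweighted edges is false in general. When every node is reachable from a leader, the rank deficiency $r$ is an upper bound. The bound is attained by directed trees whose root is the only leader, and on other graphs the minimum can be any number from $1$ to $r$.

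\begin{thebibliography}{99}

\bibitem{ZGW} B. Zhao, Y. Guan and L. Wang, Leader selection and weight adjustment for controllability of multi-agent systems, arXiv:1503.05913, 2015. Statement numbers refer to the arXiv text.

\bibitem{Tanner} H. G. Tanner, On the controllability of nearest neighbor interconnections, \emph{Proc. 43rd IEEE Conference on Decision and Control}, 2004.

\bibitem{Lin} C.-T. Lin, Structural controllability, \emph{IEEE Trans. Automat. Control} 19 (1974), 201--208.

\bibitem{Goldin} D. Goldin and J. Raisch, On the weight controllability of consensus algorithms, \emph{Proc. European Control Conference}, 2013.

\bibitem{KZC} M. Kazemi M., M. Zamani and Z. Chen, Structural controllability of a consensus network with multiple leaders, arXiv:1803.05091, 2018.

\bibitem{ZXZ} Y. Zhang, Y. Xia and D. Zhai, Structural controllability of networked relative coupling systems, arXiv:1911.06450, 2019.

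\bibitem{Qu} J. Qu, Z. Ji, Y. Liu and C. Lin, The controllability and structural controllability of Laplacian dynamics, arXiv:2209.07236, 2022.

\bibitem{PPP} C. Poignard, T. Pereira and J. P. Pade, Spectra of Laplacian matrices of weighted graphs: structural genericity properties, arXiv:1704.01677, 2017.

\bibitem{Pineda} S. Pineda Montoya, E. Gallego Gonz\'alez, J. Porras Barrera and J. H. R\'ua Mu\~noz, Laplacian eigenvectors of generically weighted graphs have pairwise distinct coordinates, arXiv:2611.21979, 2026.

\bibitem{Cowan} N. J. Cowan, E. J. Chastain, D. A. Vilhena, J. S. Freudenberg and C. T. Bergstrom, Nodal dynamics, not degree distributions, determine the structural controllability of complex networks, \emph{PLoS ONE} 7 (2012), e38398; arXiv:1106.2573.

\bibitem{YAE} A. Y. Yaz{\i}c{\i}o\u{g}lu, W. Abbas and M. Egerstedt, Graph distances and controllability of networks, arXiv:1608.04309, 2016.

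\end{thebibliography}

\end{document}
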